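\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[linesnumbered,ruled,noend]{algorithm2e}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bA}{\bar A}
\newcommand{\hA}{\hat A}
\newcommand{\hW}{\hat W}
\newcommand{\hM}{\hat M}
\newcommand{\hX}{\hat X}
\newcommand{\pr}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\Est}{\texttt{Estimate}}
\newcommand{\Rescale}{\texttt{Rescale}}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}

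\title{A First Order Method for Linear Programming\\ with a Separate Scaling for Each Basis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
First order methods can solve linear programs at a linear rate governed by the constraint matrix alone. For an $m\times n$ matrix $A$ with max circuit imbalance $\bar\kappa$, Cole, Hertrich, Tao, and V\'egh (Math.\ Prog.\ 2025) use $n^{1.5}m^2\|A\|_1^2\bar\kappa^3$ gradient updates, up to logarithmic factors. This number can be exponential for very simple matrices, however their rows and columns are scaled.

We give an algorithm that uses $\sqrt n\,\omega$ gradient updates, up to logarithmic factors, for a new condition measure $\omega$. We always have $\omega\le m\|A\|_1\kappa$, where $\kappa\le\bar\kappa$ is the fractional circuit imbalance. More importantly, $\omega=O(m\beta)$ whenever each basis can be scaled to have condition number at most $\beta$, \emph{with a different scaling allowed for each basis}. The range of these scalings enters only through its logarithm. For example, on generalized flow problems whose gains are powers of two the bound is polynomial, although the circuit imbalance and the normalized Hoffman constant can be exponential under every fixed scaling. The algorithm runs restarted accelerated gradient descent along the central path and recomputes a diagonal scaling as it proceeds.
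\end{abstract}

\section{Introduction}

We study first order methods (FOMs) for the linear program
\begin{equation}\label{eq:LP}\tag{LP}
\min\ \pr{c}{x}\quad\text{s.t.}\quad Ax=b,\quad 0\le x\le u,
\end{equation}
with real data $A\in\R^{m\times n}$, $b\in\R^m$, $c\in\R^n$ and $u\in\R^n_{\ge0}$. Throughout, $m\le n$, and the largest $\ell_1$-norm $\|A\|_1$ of a column is at least $1$. As in \cite{CHTV}, a point $x\in[0,u]$ is \emph{$\delta$-feasible} if $\|Ax-b\|_1\le\delta\|A\|_1$, and \emph{$\delta$-optimal} if its cost exceeds the optimum by at most $\delta\|c\|_\infty$.

An FOM works with matrix--vector products and keeps only a few vectors in memory. This makes it attractive for very large instances \cite{PDLP}, but also sensitive to conditioning. The classical linear convergence bounds, such as those in \cite{AHLL,NNG}, involve the Hoffman constant of a system that contains $b$ and $c$ as well as $A$. Hinder's bound for totally unimodular matrices \cite{Hinder} is likewise polynomial in the magnitudes of $b$ and $c$.

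Cole, Hertrich, Tao, and V\'egh \cite{CHTV} confined the polynomial dependence to the matrix. Let $\cX_A=\ker(A\mid -I_m)$, and call its support-minimal nonzero vectors \emph{elementary}. The \emph{circuit imbalance} $\kappa=\kappa(\cX_A)$ is the largest ratio, in absolute value, of two nonzero entries of an elementary vector. For rational $A$, the \emph{max circuit imbalance} $\bar\kappa\ge\kappa$ is the largest absolute entry of an elementary vector scaled to coprime integers. Their algorithm finds a $\delta$-feasible and $\delta$-optimal solution with
\begin{equation}\label{eq:CHTV}
O\Big(n^{1.5}m^2\|A\|_1^2\,\bar\kappa^3\log^3\big((\|u\|_1+\|b\|_1)\,nm\kappa\|A\|_1/\delta\big)\Big)
\end{equation}
gradient updates. To our knowledge, this is the best published bound of its kind.

One can try to reduce \eqref{eq:CHTV} by first scaling the rows and columns of $A$. A single scaling must then suit all bases at once, and different bases may need incompatible scalings. We show that this requirement can be dropped: it is enough that each basis has a good scaling of its own.

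\paragraph{The condition measures.}
Let $\bA=(A\mid I_m)$. A \emph{basis} is a set $B$ of $m$ columns for which $\bA_B$ is nonsingular. A \emph{weight} is a positive diagonal matrix $W$ of order $n+m$. With $|\cdot|$ denoting the entrywise absolute value, put
\[
M_W=\bA W\bA^\top,\qquad X_W=W\bA^\top M_W^{-1},\qquad N_W=|\bA|\,|X_W|,\qquad N_B=|\bA_B|\,|\bA_B^{-1}|.
\]
Thus $X_W$ is the weighted pseudoinverse of $\bA$. For a nonnegative $m\times m$ matrix $N$ and $\Lambda\ge1$, let
\[
\rho_\Lambda(N)=\min\{t:\ N^\top p\le tp\ \text{ for some }p\in[1,\Lambda]^m\}.
\]
As $\Lambda\to\infty$, this decreases to the spectral radius $\rho(N)$. We define
\[
\omega_\Lambda=\sup_W\rho_\Lambda(N_W),\qquad \beta_\Lambda=\max_B\rho_\Lambda(N_B),\qquad \beta_\infty=\max_B\rho(N_B).
\]
The number $\rho_\Lambda(N_B)$ is the smallest $\ell_1$-condition number of $R\bA_BC$ over positive diagonal matrices $R,C$ with $1\le R_{ii}\le\Lambda$; see Section~\ref{sec:cond}. In particular, $\rho(N_B)$ is Bauer's optimally scaled condition number of $\bA_B$ \cite{Bauer}. In all three measures, the scaling is chosen \emph{after} the basis or the weight.

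A \emph{gradient update} costs $O(1)$ products with $A$ and $A^\top$ and $O(n)$ further operations. We write
\[
L=\log\Big(2n\Lambda\|A\|_1\big(1+(\|u\|_1+\|b\|_1)/\delta\big)\Big).
\]

\begin{theorem}\label{thm:main}
Given \eqref{eq:LP}, $\delta>0$, $\Lambda\ge1$ and $\omega\ge\omega_\Lambda$, an FOM-based Las Vegas algorithm returns either a $\delta$-feasible solution with a dual certificate of its $\delta$-optimality, or a certificate of infeasibility. Its expected running time is dominated by
\[
O\big(\sqrt n\;\omega\;L^3\log(2m\Lambda)\cdot S\big)
\]
gradient updates, where $S=\log(2nL)$, and it stores $O(nS)$ numbers besides $A$. A deterministic variant satisfies the same time bound with $S=m$ and stores $O(n)$ numbers.

If $\Lambda$ and $\omega$ are not given, then the time bounds hold with $\omega=\omega_\Lambda$ for all $\Lambda$ simultaneously, with an extra factor $O((\log\log 4\Lambda)^2)$.
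\end{theorem}

Our second theorem bounds $\omega_\Lambda$. Let $\tau(A)=\|\bA\|_1\,\kappa(\cX_A)$, and let $\tau^*\le\|A\|_1\kappa$ be the infimum of $\tau(RAC)$ over positive diagonal $R$ and $C$.

\begin{theorem}\label{thm:omega}
The following hold for every $A\in\R^{m\times n}$ with $\|A\|_1\ge1$.
\begin{enumerate}[(i)]
\item $\omega_1\le m\|A\|_1\kappa$, and $\omega_\Lambda\le m\tau^*$ for $\Lambda=\|A\|_1\kappa^2$.
\item For every $\Lambda\ge1$, we have $\beta_\Lambda\le\omega_\Lambda$ and $\omega_{12m^2\Lambda}\le12m\beta_\Lambda$.
\item $\omega_\Lambda\le24m\beta_\infty$ for $\Lambda=12m^3(2+m\|A\|_1\kappa)^m$.
\end{enumerate}
\end{theorem}

Already for $\Lambda=1$, the deterministic variant needs $O(\sqrt n\,m^2\|A\|_1\kappa\,L^3\log 2m)$ updates. This improves \eqref{eq:CHTV} by a factor $\Omega(n\|A\|_1\bar\kappa^2/\log 2m)$, and it also applies to irrational matrices. The main gain comes from larger $\Lambda$. By part (iii), the number of updates is at most $\beta_\infty$ times a polynomial in $n$, $\log(\kappa\|A\|_1)$ and $\log(1+(\|u\|_1+\|b\|_1)/\delta)$.

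The table compares the bounds for the randomized variant, omitting powers of $\log n$ and of these two logarithms. Its last row is proved in Section~\ref{sec:example}. The separation shown there also applies to any bound that grows polynomially with the circuit imbalance or the normalized Hoffman constant of the best fixed scaling of $A$.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline
Constraint matrix & Bound \eqref{eq:CHTV} & This paper\\
\hline
General & $n^{1.5}m^2\|A\|_1^2\bar\kappa^3$ & $\sqrt n\,m\,\min\{\tau^*,\beta_\kappa\}$\\
Totally unimodular & $n^{1.5}m^2\|A\|_1^2$ & $\sqrt n\,m\,\|A\|_1$\\
Generalized flow, gains in $\{\frac12,1,2\}$ & can be $2^{\Omega(m)}$ in every scaling & $\sqrt n\,m^2$, with $\log\kappa=O(m)$\\
\hline
\end{tabular}
\end{center}

\subsection{Our approach}

We do not know which basis is optimal, so we cannot choose its scaling in advance. Instead, our outer loop follows the central path with standard short steps. This produces a slowly changing sequence of weights $W$, and for each of them we must minimize a quadratic function with Hessian $M_W$.

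The inner loop does this by gradient steps. The matrix $M_W$ may be arbitrarily ill-conditioned, even after diagonal scaling. However, a quadratic penalty method, with the penalty doubled at each restart, only needs a scaling in which $\bA$ and $X_W$ have small norms. The conditioning of $M_W$ then enters logarithmically. Such a scaling can be read off from approximate left and right Perron vectors of $N_W$. We compute these by a power iteration, accessing $X_W$ through the solver built for the previous weight.

It remains to show that $N_W$ has a small Perron root. The matrix $X_W$ is an average of basis inverses, and an average of matrices with small spectral radii can have a huge one. Theorem~\ref{thm:omega}(ii) shows that this does not happen here. If the Perron root were large, a small relative perturbation $A'$ of $\bA$ would make $A'W\bA^\top$ singular. By the Cauchy--Binet formula, the determinant of some basis would then vanish or change sign, and a basis with a good scaling does not allow this.

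\subsection{Related work}

The closest work is \cite{CHTV}. We take from it the problem, the accuracy notions, and the device of guessing condition numbers and checking the result. We do not use its cost rounding or variable fixing. Scaling invariance is known for interior point methods: Dadush, Huiberts, Natura, and V\'egh \cite{DHNV} replace the condition number in the bound of Vavasis and Ye \cite{VY} by its optimum over column scalings. Their algorithm uses exact linear algebra, and its parameter refers to one scaling for all bases.

Path following with iterative inner solvers is well established \cite{Gondzio,ABIP}. Monteiro, O'Neal, and Tsuchiya \cite{MOT} obtain bounds independent of the weights by preconditioning with the inverse of a basis. Bobrovnikova and Vavasis \cite{BV} give a Krylov method for least squares with widely varying weights. Our restart scheme follows the pattern of \cite{GPS,NNG}. Jambulapati et al.\ \cite{JLM} compute near-optimal diagonal preconditioners for a single linear system. They too use a homotopy in which each solver helps to build the next.

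Rump \cite{Rump97,Rump99} proved that $1/\rho(N_B)$ is within a factor $O(m)$ of the smallest relative entrywise perturbation that makes $\bA_B$ singular. Thus $\beta_\infty$ is large only if a small relative change of the entries can destroy a basis. The first half of our proof of Theorem~\ref{thm:omega}(ii) adapts his cycle argument.

Like \eqref{eq:CHTV}, our results concern what gradient steps can achieve. They do not improve the running time of general LP algorithms. Linear systems can also be solved in small space by conjugate gradients, which terminate after $m$ steps in exact arithmetic, or by algebraic methods \cite{LNY}. Our inner loop does not rely on finite termination, and its iterates may be rounded (Proposition~\ref{prop:round}).

\paragraph{Notation.}
Logarithms are in base $2$. We write $a=\|A\|_1$, and $\bar n\le2n$ for the number of columns of $\bA$. Unmarked norms are Euclidean or spectral, $\|z\|_K^2=z^\top Kz$, and $\cond_1(Y)=\|Y\|_1\|Y^{-1}\|_1$. Products, quotients and roots of vectors are taken entrywise, and $[v]_\pm=\max\{\pm v,0\}$. We count real arithmetic operations, including square roots and draws of random numbers.

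\paragraph{Overview.}
Sections~\ref{sec:grad} and~\ref{sec:cond} collect facts on gradient methods and on the condition measures. Section~\ref{sec:ideas} states the guarantees of the three parts of the algorithm. Section~\ref{sec:alg} describes these parts and derives Theorem~\ref{thm:main}. Section~\ref{sec:transfer} completes the proof of Theorem~\ref{thm:omega}. Sections~\ref{sec:outer}--\ref{sec:rescale} contain the deferred analyses, and Section~\ref{sec:example} treats generalized flows.

\section{Gradient steps for quadratic functions}\label{sec:grad}

Let $\hA$ be a matrix with $\|\hA\|\le1$, let $D$ be positive diagonal, and consider
\[
f(z)=\tfrac12z^\top Kz-\pr vz,\qquad K=D+\hA^\top\hA .
\]
We use the accelerated proximal gradient method of Beck and Teboulle \cite{BT}. Put $J=(I+D)^{-1}$, $t_0=0$ and $t_{i+1}=\big(1+\sqrt{1+4t_i^2}\big)/2$. Starting from $z_{-1}=z_0$, the method computes
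\begin{equation}\label{eq:fista}
y_i=z_i+\frac{t_i-1}{t_{i+1}}(z_i-z_{i-1}),\qquad z_{i+1}=y_i-J\,\nabla f(y_i).
\end{equation}
We need its guarantee against an arbitrary comparison point, so we recall the standard proof.

\begin{lemma}\label{lem:fista}
Let $T\ge1$. Then $f(z_T)\le f(z)+2\|z-z_0\|^2/T^2$ for every $z$. Moreover, $z_T=z_0+Q(v-Kz_0)$ for a symmetric matrix $Q$ that depends on neither $v$ nor $z_0$.
\end{lemma}
\begin{proof}
The point $z_{i+1}$ minimizes $f(z')+\frac12\|z'-y_i\|^2-\frac12\|\hA(z'-y_i)\|^2$. This function of $z'$ is $1$-strongly convex and lies between $f(z')$ and $f(z')+\frac12\|z'-y_i\|^2$. Hence, for all $z'$,
\[
f(z_{i+1})\le f(z')+\tfrac12\|z'-y_i\|^2-\tfrac12\|z'-z_{i+1}\|^2 .
\]
Take $z'=z_i+(z-z_i)/t_{i+1}$, and let $h_i=z_{i-1}+t_i(z_i-z_{i-1})$. Then $z'-y_i=(z-h_i)/t_{i+1}$ and $z'-z_{i+1}=(z-h_{i+1})/t_{i+1}$. By convexity and $t_{i+1}^2-t_{i+1}=t_i^2$, the quantity $t_i^2(f(z_i)-f(z))+\frac12\|z-h_i\|^2$ is nonincreasing in $i$. The first claim follows from $t_T\ge T/2$.

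By induction, $z_i-z_0=q_i(JK)J(v-Kz_0)$ for a polynomial $q_i$, and $q_i(JK)J$ is symmetric.
\end{proof}

\begin{definition}
A symmetric matrix $P$ is a \emph{preconditioner for $W$} if $0.81M_W^{-1}\preceq P\preceq1.21M_W^{-1}$.
\end{definition}

\begin{lemma}\label{lem:rich}
Let $P$ be a preconditioner for $W'$, and let $0.8W'\preceq W\preceq1.2W'$. For any $r,y\in\R^m$, the update $y\gets y+P(r-M_Wy)$ reduces $\|y-M_W^{-1}r\|_{M_W}$ by a factor of at least $2$.
\end{lemma}
\begin{proof}
The eigenvalues of $M_W^{1/2}PM_W^{1/2}$ lie in $[0.81\cdot0.8,\ 1.21\cdot1.2]\subseteq[\frac12,\frac32]$.
\end{proof}

\section{Scalings and circuit imbalances}\label{sec:cond}

For positive diagonal $R$ and $C$, the matrix $Y=R\bA_BC$ satisfies $|Y|\,|Y^{-1}|=RN_BR^{-1}$. Therefore
\begin{equation}\label{eq:cond}
\|RN_BR^{-1}\|_1\le\cond_1(R\bA_BC),
\end{equation}
with equality if the columns of $Y$ have unit $\ell_1$-norm. For $R=\diag(p)$, the left side is the least $t$ with $N_B^\top p\le tp$. This justifies the description of $\rho_\Lambda(N_B)$ in the introduction.

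We use the following classical fact \cite{BTT}. For every weight $W$, the matrix $X_W$ is a convex combination of the matrices $\bA_B^{-1}$, each padded with zero rows outside $B$. Consequently,
\begin{equation}\label{eq:convex}
N_W\ \text{is entrywise at most a convex combination of the matrices }N_B.
\end{equation}

\begin{lemma}\label{lem:basic}
Every basis satisfies $\|N_B\|_1\le\cond_1(\bA_B)\le m\,\tau(A)$. Further, $1\le\beta_\infty\le\beta_\Lambda\le\omega_\Lambda$, and deleting columns of $A$ does not increase $\omega_\Lambda$.
\end{lemma}
\begin{proof}
If $n+i\in B$, then $\bA_B^{-1}e_i$ is a unit vector. Otherwise, appending $-1$ in position $n+i$ turns it into an elementary vector of $\ker\bA$. This space agrees with $\cX_A$ up to signs. So all entries of $|\bA_B^{-1}|$ are at most $\kappa$, which gives the first claim.

We have $\beta_\infty\ge1$ since $N_B\ge I$ entrywise. The function $\rho_\Lambda$ is continuous, as $[1,\Lambda]^m$ is compact. The claims on $\omega_\Lambda$ follow by letting the weights outside $B$, respectively the weights of the deleted columns, tend to zero.
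\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:omega}(i)]
The bound on $\omega_1$ follows from \eqref{eq:convex} and Lemma~\ref{lem:basic}.

For the second bound, it suffices to consider scalings $A'=RAC$ with $\tau(A')\le\tau(A)$. For these, $\kappa':=\kappa(\cX_{A'})\le a\kappa$. Write $R=\diag(p)$. We have $(A'\mid I)=R\bA\diag(C,R^{-1})$, so Lemma~\ref{lem:basic} for $A'$ and \eqref{eq:cond} give
\begin{equation}\label{eq:common}
N_B^\top p\le m\tau(A')\,p\qquad\text{for every basis }B.
\end{equation}
It remains to bound the range of $p$. Call two columns of $\bA$ \emph{connected} if they have the same index or lie in a common circuit. This is an equivalence relation, as in every matroid. If $\bA_{kj}\ne0$, then $j$ is connected to $n+k$. If $(\bA_B^{-1})_{ji}\ne0$, then $j$ is connected to $n+i$. Hence $(N_B)_{ki}=0$ unless $n+k$ and $n+i$ are connected. We may therefore rescale $p$ to have minimum $1$ on each class without affecting \eqref{eq:common}.

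If $n+i$ and $n+k$ lie in the support of an elementary vector $g$ of $\ker\bA$, then $p_ig_{n+i}$ and $p_kg_{n+k}$ are entries of an elementary vector of $\ker(A'\mid I)$. Thus $p_i/p_k\le\kappa\kappa'\le a\kappa^2$. Now \eqref{eq:convex} and \eqref{eq:common} give $\omega_{a\kappa^2}\le m\tau(A')$.
\end{proof}

\section{Main ideas and key statements}\label{sec:ideas}

We first normalize the input. Variables with $u_j=0$ or $A_j=0$ are set to their optimal values and removed, while $a$ keeps its original value. Lemma~\ref{lem:basic} shows that $\omega\ge\omega_\Lambda$ still holds. If $c\ne0$, we divide it by the original $\|c\|_\infty$. We divide $u$, $b$ and $\delta$ by the original $\|u\|_1+\|b\|_1+\delta$. From now on, $A$ has no zero column, and
\[
u>0,\qquad\|c\|_\infty\le1,\qquad\|u\|_1+\|b\|_1\le1,\qquad\delta\le1,\qquad L=\log(2n\Lambda a/\delta).
\]

All constants hidden in $2^{O(L)}$ are absolute. A weight is \emph{bounded} if $\|W\|$ and $\|M_W^{-1}\|$ are at most $2^{O(L)}$. The same then holds for $\|M_W\|$ and $\|X_W\|$. For a bounded weight $W$, a \emph{solve} computes $M_W^{-1}r$, for a given $r$ of norm at most $2^{O(L)}$, up to a prescribed error $2^{-O(L)}$. One solve also gives a product with $X_W$ or $X_W^\top$ to such an accuracy. In the situation of Lemma~\ref{lem:rich}, a solve takes $O(L)$ applications of $P$.

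\subsection{The outer loop}

Let $\Gamma=3/\delta$. We penalize infeasibility and work with the primal--dual pair
\begin{equation}\label{eq:pair}
\begin{aligned}
&\min\ \pr cx+\Gamma\pr{\one}{s'+s''}&&\text{s.t.}\quad Ax+s'-s''=b,&&\xi:=(x,\,u-x,\,s',\,s'')\ge0,\\
&\max\ \pr b\pi-\pr u{w^+}&&\text{s.t.}\quad A^\top\pi+w^--w^+=c,&&\zeta:=(w^-,\,w^+,\,\Gamma-\pi,\,\Gamma+\pi)\ge0.
\end{aligned}
\end{equation}
Here $\xi,\zeta\in\R^{2\bar n}$, and the duality gap is $\pr\xi\zeta$. A strictly feasible pair is \emph{$\mu$-centered} if $\|\xi\zeta-\mu\one\|\le\mu/50$. Its weight is $W=\diag(W_1,W_2)$, where
\begin{equation}\label{eq:W}
W_1=\diag\Big(\frac{w^-}{x}+\frac{w^+}{u-x}\Big)^{-1},\qquad W_2=\diag\Big(\frac{s'}{\Gamma-\pi}+\frac{s''}{\Gamma+\pi}\Big).
\end{equation}
With $\mu_0=100\Gamma a$ and $\bar b=b-Au/2$, our starting point is
\begin{equation}\label{eq:start}
x=\frac u2,\quad s'=\frac{\mu_0}\Gamma\one+[\bar b]_+,\quad s''=\frac{\mu_0}\Gamma\one+[\bar b]_-,\quad\pi=0,\quad w^\mp=\frac{2\mu_0}u+[c]_\pm .
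\end{equation}

\begin{lemma}\label{lem:outer}
\begin{enumerate}[(i)]
\item The pair \eqref{eq:start} is $\mu_0$-centered, and $W_2^{-1}$ is a preconditioner for its weight.
\item Let $\delta/(4\bar n)\le\mu\le\mu_0$ and $\mu^+=\big(1-1/(100\sqrt{2\bar n})\big)\mu$. The weight $W$ of a $\mu$-centered pair is bounded. One solve yields a $\mu^+$-centered pair whose weight lies between $0.8W$ and $1.2W$.
\item A $\mu$-centered pair with $\mu\le\delta/(4\bar n)$ yields one of the two outputs in Theorem~\ref{thm:main}.
\end{enumerate}
\end{lemma}

\subsection{The inner loop}

A pair $(R,C)$ of positive diagonal matrices is a \emph{$\chi$-scaling for $W$} if
\[
\|R\bA C\|\le1\qquad\text{and}\qquad\|C^{-1}X_WR^{-1}\|\le\chi .
\]
This is a condition on one weight only. The matrix $R\bA C$ may still have very ill-conditioned bases.

\begin{theorem}\label{thm:inner}
Suppose we are given a $\chi$-scaling $(R,C)$ for $W$, and numbers $\lambda_\pm>0$ with $\lambda_-I\preceq RM_WR\preceq\lambda_+I$. Then there is a preconditioner for $W$ that can be applied to a vector with $O(\chi\log(2\lambda_+/\lambda_-))$ gradient updates and $O(n)$ memory.
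\end{theorem}

\subsection{Updating the scaling}

Theorem~\ref{thm:inner} turns a scaling into a solver. The next theorem goes in the other direction.

\begin{theorem}\label{thm:rescale}
Let $W$ be a bounded weight with $\rho_\Lambda(N_W)\le\omega$, and let $2^{-O(L)}\le\varphi\le1/4$. There is a procedure \Rescale{} that, with probability at least $1-\varphi$, returns an $8\omega$-scaling $(R,C)$ for $W$ with $\|R\|^2,\|R^{-1}\|^2\le3m\Lambda$. It uses $O(\log(2m\Lambda)\log(nL/\varphi))$ solves and $O(\log(2m\Lambda))$ products with $|\bA|$ and $|\bA|^\top$. A deterministic variant uses $O(m\log(2m\Lambda))$ solves.
\end{theorem}

\section{The algorithm}\label{sec:alg}

\subsection{The outer loop: path following}\label{sec:step}

Algorithm~\ref{alg:main} alternates between the two theorems above. Each preconditioner is described by three diagonal matrices and does not call its predecessor.

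\begin{algorithm}[ht]
\caption{Path following with rescaling}\label{alg:main}
Start from the pair \eqref{eq:start}, with $\mu\gets\mu_0$ and $P\gets W_2^{-1}$\;
\While{$\mu>\delta/(4\bar n)$}{
$W\gets$ the weight \eqref{eq:W} of the current pair\;
$(R,C)\gets\Rescale(W)$, using $P$ for the solves\;
Take the step described below, using $P$ for the solve, and set $\mu\gets\mu^+$\;
\lIf{the new pair is not $\mu$-centered}{\Return{failure}}
$P\gets$ the operator \eqref{eq:P} for $W$, $(R,C)$ and $\chi=8\omega$\;
}
\Return{the output given by Lemma~\ref{lem:outer}(iii)}
\end{algorithm}

To define the step, split $h=\mu^+\one-\xi\zeta$ into four blocks $h^1,\dots,h^4$. For $\Delta\pi\in\R^m$, put
\begin{equation}\label{eq:newton}
\begin{gathered}
\Delta x=W_1\Big(A^\top\Delta\pi+\frac{h^1}x-\frac{h^2}{u-x}\Big),\qquad
\Delta w^-=\frac{h^1-w^-\Delta x}x,\qquad\Delta w^+=\frac{h^2+w^+\Delta x}{u-x},\\
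\Delta s'=\frac{h^3+s'\Delta\pi}{\Gamma-\pi},\qquad\Delta s''=\frac{h^4-s''\Delta\pi}{\Gamma+\pi}.
\end{gathered}
\end{equation}
These vectors satisfy $\zeta\Delta\xi+\xi\Delta\zeta=h$ and $A^\top\Delta\pi+\Delta w^--\Delta w^+=0$. Moreover,
\[
A\Delta x+\Delta s'-\Delta s''=M_W\Delta\pi-r,\qquad\text{where}\quad r=AW_1\Big(\frac{h^2}{u-x}-\frac{h^1}x\Big)-\frac{h^3}{\Gamma-\pi}+\frac{h^4}{\Gamma+\pi}.
\]
We find $\Delta\pi$ with $\|M_W\Delta\pi-r\|\le\mu/(200\Gamma)$ and evaluate \eqref{eq:newton}. We then subtract $M_W\Delta\pi-r$ from $\Delta s'$ and add the resulting increments to the current pair. The equations in \eqref{eq:pair} are preserved, whatever the accuracy of $\Delta\pi$.

\subsection{The inner loop: restarts with a doubling penalty}

In the setting of Theorem~\ref{thm:inner}, let $\hA=R\bA C$ and $\hW=C^{-1}WC^{-1}$. Then
\[
\hM:=\hA\hW\hA^\top=RM_WR,\qquad\hX:=\hW\hA^\top\hM^{-1}=C^{-1}X_WR^{-1}.
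\]
Let $T=\lceil80\chi\rceil$ and $s_k=2^{1-k}\lambda_+$, and let $\ell$ be the first index with $s_\ell\le\lambda_-/20$. Given $r\in\R^m$, start from $z^0=0$. For $k=1,\dots,\ell$, obtain $z^k$ from $z^{k-1}$ by $T$ steps of \eqref{eq:fista}, with $D=s_k\hW^{-1}$ and $v=\hA^\top r$. Up to an additive constant, the function minimized in run $k$ is $\frac{s_k}2F_k$, where
\[
F_k(z)=\|z\|_{\hW^{-1}}^2+\frac1{s_k}\|\hA z-r\|^2 .
\]
Let $K_k$ and $Q_k$ be the matrices of Lemma~\ref{lem:fista} for run $k$. Then $z^\ell=Gr$, where
\[
G=\sum_{k=1}^\ell(I-Q_\ell K_\ell)\cdots(I-Q_{k+1}K_{k+1})\,Q_k\hA^\top .
\]
Since $Q_k$ and $K_k$ are symmetric, the same runs in reverse order compute $G^\top v$. Start with $y=0$, and for $k=\ell,\dots,1$ perform
\[
z\gets Q_kv,\qquad y\gets y+\hA z,\qquad v\gets v-K_kz .
\]
Here $Q_kv$ is obtained by $T$ steps of \eqref{eq:fista} from the origin, and the final $y$ is the desired product. Our preconditioner is
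\begin{equation}\label{eq:P}
P=R\,G^\top\hW^{-1}G\,R .
\end{equation}
It is applied by one forward and one backward pass, and none of $Q_k$, $G$ and $P$ is ever formed.

\subsection{Rescaling: a power iteration}

Let $\eta=1/(\bar na\Lambda)$. For $Y\in\{X_W,X_W^\top\}$ and $v\ge0$, the subroutine \Est{} of Section~\ref{sec:rescale} returns a vector with
\begin{equation}\label{eq:est}
\max\{|Y|v,\ \tfrac\eta2\one\}\ \le\ \Est(Y,v)\ \le\ 4|Y|v+\eta\one .
\end{equation}
Let $H=\lceil\log(2m\Lambda)\rceil$ and $v^0=p^0=\one$. For $t=0,\dots,H-1$, \Rescale{} computes
\[
d^t=\Est(X_W,v^t),\qquad v^{t+1}=\frac{|\bA|d^t}{8\omega},\qquad p^{t+1}=\frac{\Est(X_W^\top,|\bA|^\top p^t)}{8\omega}.
\]
Let $v$, $d$ and $p$ be the sums of $v^t$, $d^t$ and $p^t$ over $0\le t<H$, and let $q=|\bA|^\top p$. All four vectors are positive. The output is
\begin{equation}\label{eq:RC}
R=\diag\sqrt{p/v},\qquad C=\diag\sqrt{d/(8\omega q)} .
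\end{equation}

\subsection{Putting everything together}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Algorithm~\ref{alg:main} performs at most $n_{\rm it}=O(\sqrt n\,L)$ iterations. Set $\varphi=1/(4n_{\rm it})$.

As long as the calls to \Rescale{} succeed, each iteration starts with a $\mu$-centered pair, and $P$ satisfies the hypothesis of Lemma~\ref{lem:rich} for the weight of this pair. Initially this holds by Lemma~\ref{lem:outer}(i). If it holds at the start of an iteration, then $W$ is bounded and the solves have the required accuracy. By Theorem~\ref{thm:rescale}, we may then apply Theorem~\ref{thm:inner} with $\chi=8\omega$ and with values $\lambda_\pm=2^{\pm O(L)}$ fixed in advance. So the new $P$ is a preconditioner for $W$, and Lemma~\ref{lem:outer}(ii) restores the invariant. Thus a run succeeds with probability at least $3/4$, and a deterministic run always succeeds.

An iteration uses $O(S\log(2m\Lambda))$ solves. A solve applies $P$ a total of $O(L)$ times, and each application takes $O(\omega L)$ updates. So a run takes $O(\omega\,\Psi(\Lambda))$ updates, where $\Psi(\Lambda)=\sqrt n\,L^3S\log(2m\Lambda)$. We repeat failed runs. The memory is $O(n)$, apart from the $O(S)$ sample vectors kept by the randomized version of \Est.

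Now suppose that $\Lambda$ and $\omega$ are not given. All step counts are fixed in advance, so the cost bound for a run also holds with incorrect parameters. By Lemma~\ref{lem:outer}(iii), any run that does not report failure is correct. Put $\Lambda_k=2^{2^k}$. In round $t=1,2,\dots$, we make one run with parameters $\Lambda_k$ and
\[
\hat\omega=\frac{2^t}{(k+1)^2\,\Psi(\Lambda_k)}
\]
for every $k\ge0$ with $\hat\omega\ge1$. Round $t$ costs $O(2^t)$ updates. Fix any $\Lambda\ge1$, and take the least $k$ with $\Lambda_k\ge\Lambda$. Then $\Psi(\Lambda_k)=O(\Psi(\Lambda))$, $k+1=O(\log\log4\Lambda)$, and $\omega_{\Lambda_k}\le\omega_\Lambda$. Every round with $2^t\ge(k+1)^2\Psi(\Lambda_k)\,\omega_\Lambda$ fails with probability at most $1/4$. Summing the resulting geometric series gives the claimed expected cost.
\end{proof}

\section{From bases to arbitrary weights}\label{sec:transfer}

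\begin{proof}[Proof of Theorem~\ref{thm:omega}(ii)]
The first inequality is in Lemma~\ref{lem:basic}. For the second, fix a weight $W$ and put
\[
\beta=\beta_\Lambda,\qquad\gamma=\frac\beta{m\Lambda},\qquad N=N_W+\gamma\one\one^\top .
\]
Let $\nu$ be the largest geometric mean of the entries of $N$ along a directed cycle, loops included. For each row $i$, define the seminorm
\[
\phi_i(v)=\big(|\bA|\,|X_Wv|\big)_i+\gamma\|v\|_1 .
\]
Note that $\phi_i(e_l)=N_{il}$.

\begin{claim}\label{cl:cycle}
We have $\rho(N)\le m\nu$, and there is a vector $v\ne0$ with $\phi_i(v)\ge\frac\nu6|v_i|$ for all $i$.
\end{claim}
\begin{proof}
Let $d_i$ be the largest product of entries of $N/\nu$ along a walk starting at $i$, where the empty walk has product $1$. It is finite, because no cycle has product above $1$. Then $N_{il}d_l\le\nu d_i$ for all $i,l$. Hence $Nd\le m\nu d$, and so $\rho(N)\le m\nu$. Along a cycle attaining $\nu$, these inequalities are tight. Relabel the indices so that this cycle is $1\to2\to\dots\to k\to1$.

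We set $v^{(j)}=\sum_{l\le j}\sigma_l3^{-l}d_le_l$ for $j\le k$, with signs $\sigma_l$ chosen in order, and take $v=v^{(k)}$. Let $\sigma_1=1$. Every seminorm satisfies $\max\{\phi(y+z),\phi(y-z)\}\ge\phi(z)$. So for $i<k$ we can choose $\sigma_{i+1}$ such that
\[
\phi_i(v^{(i+1)})\ge3^{-(i+1)}d_{i+1}N_{i,i+1}=3^{-(i+1)}\nu d_i .
\]
The later terms change $\phi_i$ by at most $\sum_{l\ge i+2}3^{-l}\nu d_i\le\frac123^{-(i+1)}\nu d_i$. Thus $\phi_i(v)\ge\frac\nu63^{-i}d_i=\frac\nu6|v_i|$. For $i=k$, the first term dominates, and $\phi_k(v)\ge(\frac13-\frac16)\nu d_k\ge\frac\nu6|v_k|$. For $i>k$, we have $v_i=0$.
\end{proof}

\begin{claim}
$\nu\le12\beta$.
\end{claim}
\begin{proof}
Take $v$ from Claim~\ref{cl:cycle}. Let $z=X_Wv$ and $\theta_i=v_i/\phi_i(v)$, so that $|\theta_i|\le6/\nu$. Define matrices $\Delta$ and $E$ by
\[
\Delta_{ij}=\theta_i|\bA_{ij}|\sgn z_j,\qquad E_{il}=\theta_i\gamma\sgn v_l .
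\]
Then $\Delta z+Ev=v$. As $\bA z=v$, this says $(\bA-\Delta-E\bA)z=0$. Since $z=W\bA^\top y$ for $y=M_W^{-1}v\ne0$, the matrix $(\bA-\Delta-E\bA)W\bA^\top$ is singular. The Cauchy--Binet formula gives
\begin{equation}\label{eq:CB}
0=\sum_{B\text{ basis}}\det\big(I-\Delta_B\bA_B^{-1}-E\big)\,\det(\bA_B)^2\prod_{j\in B}W_{jj}.
\end{equation}
Column sets that are not bases contribute nothing, because the factor $\bA^\top$ is unperturbed.

For a basis $B$, choose $p\in[1,\Lambda]^m$ with $N_B^\top p\le\beta p$. Then $(N_B+\gamma\one\one^\top)^\top p\le2\beta p$. We also have $|\Delta_B\bA_B^{-1}+E|\le\frac6\nu(N_B+\gamma\one\one^\top)$. Hence $\Delta_B\bA_B^{-1}+E$ has spectral radius at most $12\beta/\nu$. If $\nu>12\beta$, then every term of \eqref{eq:CB} is positive, a contradiction.
\end{proof}

The two claims give $\rho(N)\le12m\beta$. Let $p>0$ be a Perron vector of $N^\top$, scaled to have smallest entry $p_i=1$. Then $N_W^\top p\le12m\beta\,p$. Further, $\gamma\|p\|_1\le(N^\top p)_i=\rho(N)$, so no entry of $p$ exceeds $12m\beta/\gamma=12m^2\Lambda$.
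\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:omega}(iii)]
For a basis $B$, let $Z=I-N_B/(2\beta_\infty)$ and $p=Z^{-\top}\one$. The Neumann series shows that $p\ge\one$, and $N_B^\top p=2\beta_\infty(p-\one)\le2\beta_\infty p$. All eigenvalues of $Z$ have modulus at least $1/2$, so $|\det Z|\ge2^{-m}$. By Lemma~\ref{lem:basic}, the columns of $Z$ have $\ell_1$-norm at most $1+ma\kappa/2$. Cramer's rule and Hadamard's inequality now give $\|p\|_\infty\le\Lambda':=m(2+ma\kappa)^m$. Thus $\beta_{\Lambda'}\le2\beta_\infty$, and part (ii) applies.
\end{proof}

\section{Analysis of the outer loop}\label{sec:outer}

The argument is the usual short-step analysis \cite{MA}, with an error term for the inexact solve.

\begin{proof}[Proof of Lemma~\ref{lem:outer}]
\textbf{Part (i).} The pair \eqref{eq:start} is strictly feasible, and
\[
\xi\zeta-\mu_0\one=\big(u[c]_+/2,\ u[c]_-/2,\ \Gamma[\bar b]_+,\ \Gamma[\bar b]_-\big).
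\]
Since $\|\bar b\|_1\le a$, this vector has norm at most $\frac12+\Gamma a\le\mu_0/50$. Next, $W_2\succeq(2\mu_0/\Gamma^2)I$ and $(W_1)_{jj}\le u_j^2/(8\mu_0)$. The latter gives $\|AW_1A^\top\|\le a^2/(8\mu_0)$. By the choice of $\mu_0$, we get $W_2\preceq M_W\preceq1.01W_2$.

\textbf{Part (ii).} Every product $\xi_j\zeta_j$ lies in $[0.98\mu,1.02\mu]$. As $0<\Gamma-\pi_i<2\Gamma$, we have $M_W\succeq W_2\succeq0.98\mu/(4\Gamma^2)\cdot I$. One of $\Gamma\pm\pi_i$ is at least $\Gamma$, so $\min\{s_i',s_i''\}\le1.02\mu_0/\Gamma=102a$. Also $|s_i'-s_i''|\le\|b-Ax\|_1\le a$. Thus $\xi\le103a\one$, and $\xi_j/\zeta_j\le\xi_j^2/(0.98\mu)\le2^{O(L)}$. Hence $W$ is bounded.

We have $\|h\|\le0.03\mu$, so $|h|\le\xi\zeta$ entrywise. It follows that $\|r\|_1\le a\|u\|_1+\|s'\|_1+\|s''\|_1\le2^{O(L)}$. So one solve provides $\Delta\pi$.

After the correction of $\Delta s'$, the increments satisfy
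\[
\zeta\Delta\xi+\xi\Delta\zeta=h+e,\qquad\|e\|\le2\Gamma\cdot\frac\mu{200\Gamma}=0.01\mu ,
\]
and $\pr{\Delta\xi}{\Delta\zeta}=-\pr{\Delta\pi}{A\Delta x+\Delta s'-\Delta s''}=0$. The vectors $y=\Delta\xi\sqrt{\zeta/\xi}$ and $y'=\Delta\zeta\sqrt{\xi/\zeta}$ are therefore orthogonal, with sum $(h+e)/\sqrt{\xi\zeta}$. This yields
\[
\|y\|^2+\|y'\|^2\le0.04^2\mu/0.98 .
\]
Hence $|\Delta\xi_j|/\xi_j=|y_j|/\sqrt{\xi_j\zeta_j}<0.05$, and likewise $|\Delta\zeta_j|/\zeta_j<0.05$. So the new pair is strictly feasible, and every ratio $\xi_j/\zeta_j$ changes by a factor in $[0.9,1.11]$. By \eqref{eq:W}, so does every diagonal entry of $W$. Finally,
\[
\|(\xi+\Delta\xi)(\zeta+\Delta\zeta)-\mu^+\one\|=\|e+yy'\|\le0.011\mu\le\mu^+/50 .
\]

\textbf{Part (iii).} The duality gap is at most $2\bar n\cdot1.02\mu\le\delta$. Let $V=\pr b\pi-\pr u{w^+}$.

Suppose that $V>1$. From $[A^\top\pi]_+\le w^++|c|$ we get $\pr b\pi>\pr u{[A^\top\pi]_+}$. So $\pi$ is a Farkas certificate of infeasibility.

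Otherwise, we use $\pr cx+\Gamma\|Ax-b\|_1\le V+\delta$. As $\pr cx\ge-1$, this gives $\|Ax-b\|_1\le3/\Gamma=\delta$. It also gives $\pr cx\le V+\delta$. Since $(\pi,w^-,w^+)$ is feasible for the dual of \eqref{eq:LP} with value $V$, it certifies $\delta$-optimality. (If the original cost is zero, we return the zero dual solution.)

Both certificates extend to the variables removed in the normalization: setting $w_j^\mp=[c_j-A_j^\top\pi]_\pm$ leaves the gap unchanged, and the Farkas inequality is not affected.
\end{proof}

\section{Analysis of the inner loop}\label{sec:inner}

A single run need not come close to the minimizer of $F_k$, since its progress along $\ker\hA$ can be very slow. We show instead that only a small kernel component is ever created.

\begin{proof}[Proof of Theorem~\ref{thm:inner}]
We have $\chi\ge1$ because $\hA\hX=I$, so the cost of applying \eqref{eq:P} is as claimed. For every $y$, the vector $\hX y$ is orthogonal to $\ker\hA$ in the $\hW^{-1}$ inner product, and $\|\hX y\|_{\hW^{-1}}=\|y\|_{\hM^{-1}}$. Fix $r$ and put $E=\|r\|_{\hM^{-1}}$. It suffices to prove
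\begin{equation}\label{eq:goal}
\|Gr-\hX r\|_{\hW^{-1}}\le E/10 .
\end{equation}
Indeed, this gives $0.81\hM^{-1}\preceq G^\top\hW^{-1}G\preceq1.21\hM^{-1}$, and $R\hM^{-1}R=M_W^{-1}$.

Let $r^0=0$, and $r^k=\hM(\hM+s_kI)^{-1}r$ for $k\ge1$. The minimizer of $F_k$ is $\hX r^k$, and
\begin{equation}\label{eq:gap}
F_k(z)-\min F_k=\|z-\hX r^k\|_{\hW^{-1}}^2+\frac1{s_k}\|\hA z-r^k\|^2 .
\end{equation}
Write $z^k=g^k+\hX\hA z^k$ with $g^k\in\ker\hA$. Put $\epsilon_0=0$, and for $k\ge1$ put
\[
\epsilon_k=\frac{\|\hA z^k-r^k\|^2}{s_k},\qquad D_k=\frac{\|r^k-r^{k-1}\|^2}{s_k}.
\]
Apply Lemma~\ref{lem:fista} to run $k$, with the comparison point $z=g^{k-1}+\hX r^k$. It gives
\[
F_k(z^k)\le F_k(z)+\frac4{s_kT^2}\|z-z^{k-1}\|^2,\qquad\text{where}\quad z-z^{k-1}=\hX(r^k-\hA z^{k-1}).
\]
Let $\theta=4\chi^2/T^2\le1/1600$. By \eqref{eq:gap}, orthogonality, $\|\hX\|\le\chi$ and $s_{k-1}=2s_k$, we obtain
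\begin{align*}
\|g^k\|_{\hW^{-1}}^2+\epsilon_k&\le\|g^{k-1}\|_{\hW^{-1}}^2+\frac\theta{s_k}\|r^k-\hA z^{k-1}\|^2\\
&\le\|g^{k-1}\|_{\hW^{-1}}^2+4\theta\epsilon_{k-1}+2\theta D_k .
\end{align*}
Since $4\theta\le1$ and $g^0=0$, induction gives $\|g^\ell\|_{\hW^{-1}}^2+\epsilon_\ell\le2\theta\sum_kD_k$.

We claim that $\sum_kD_k\le2E^2$. Both sides are quadratic forms in $r$ that are diagonal in an eigenbasis of $\hM$. So we may assume that $r$ is a unit eigenvector with eigenvalue $\lambda$, and then $E^2=1/\lambda$. We have $D_1\le1/s_1\le1/\lambda$. For $k\ge2$,
\[
D_k=\frac{\lambda^2s_k}{(\lambda+s_k)^2(\lambda+2s_k)^2}\le\frac{s_k}{(\lambda+s_k)(\lambda+2s_k)}=\frac1{\lambda+s_k}-\frac1{\lambda+s_{k-1}} .
\]
These terms sum to at most $1/\lambda$, which proves the claim.

As $s_\ell\le\lambda_-$, we conclude that
\[
\|z^\ell-\hX r^\ell\|_{\hW^{-1}}^2=\|g^\ell\|_{\hW^{-1}}^2+\|\hA z^\ell-r^\ell\|_{\hM^{-1}}^2\le\|g^\ell\|_{\hW^{-1}}^2+\epsilon_\ell\le4\theta E^2\le(E/20)^2 .
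\]
Moreover, $\|\hX(r^\ell-r)\|_{\hW^{-1}}=\|r^\ell-r\|_{\hM^{-1}}\le(s_\ell/\lambda_-)E\le E/20$. Together these give \eqref{eq:goal}.
\end{proof}

\subsection{Rounding the gradient iterates}

The following statement is not needed for Theorem~\ref{thm:main}. It shows that the inner loop, where nearly all the work is done, does not depend on exact arithmetic.

\begin{proposition}\label{prop:round}
Let $L'\ge L+\log\omega$ be such that all $u_j$ and $\|A_j\|_1$ are at least $2^{-L'}$ after normalization. The guarantees of Algorithm~\ref{alg:main} remain valid if the input to each application of \eqref{eq:P} is scaled to unit length, and every vector computed during that application is rounded to $O(L')$ bits per entry.
\end{proposition}
\begin{proof}
Consider an iteration in which the invariant holds and \Rescale{} succeeds. We have $\min\{w_j^-,w_j^+\}\le2.04\mu/u_j$ and $|w_j^--w_j^+|\le1+a\Gamma$. Thus $\zeta$ and $W^{-1}$ have norm at most $2^{O(L')}$. By \eqref{eq:est}, \eqref{eq:RC} and the bounds \eqref{eq:decay} below, the same holds for $R$, $C$, $\hW$, the matrices $K$ and $J$ of all runs, and their inverses. The computation of \eqref{eq:P} is linear, so we may follow each error separately.

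Within a run, an error evolves by \eqref{eq:fista} with $v=0$. The matrix $I-JK$ is similar, through $J^{1/2}$, to a symmetric matrix with eigenvalues $\vartheta\in[0,1-2^{-O(L')}]$. In each eigendirection, $z_{i+1}=\vartheta(z_i+\alpha_i(z_i-z_{i-1}))$ with $|\alpha_i|\le1$. Expanding gives
\[
(1-\vartheta)z_{i+1}^2+\vartheta(z_{i+1}-z_i)^2=\vartheta\big[(1-\vartheta)z_i^2+\vartheta\alpha_i^2(z_i-z_{i-1})^2\big].
\]
So $(1-\vartheta)z_i^2+\vartheta(z_i-z_{i-1})^2$ never increases, and the error grows by a factor of at most $2^{O(L')}$.

Across runs, an error is multiplied by a product $(I-Q_jK_j)\cdots(I-Q_kK_k)$ with $j\ge k$, or by its transpose. Lemma~\ref{lem:fista} with $v=0$ and $z=z_0$ shows that $I-Q_iK_i$ is nonexpansive in the $K_i$-norm. Since $K_{i+1}\preceq K_i$, the whole product has norm at most $2^{O(L')}$.

There are $O(\omega L)$ intermediate vectors. Errors of norm $\epsilon$ in all of them thus change the output by at most $2^{O(L')}\epsilon$. Treating the input terms in the same way bounds all intermediate vectors by $2^{O(L')}$. Hence $O(L')$ bits suffice to compute $Pr$ with an error of $M_W$-norm at most $\frac1{10}\|r\|_{M_W^{-1}}$, where $W$ is the weight for which $P$ is being used. The update in Lemma~\ref{lem:rich} then still contracts by a factor $0.6$.
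\end{proof}

\section{Analysis of the rescaling step}\label{sec:rescale}

We first implement \Est$(Y,v)$ for $v\ge0$ with $\|v\|\le2^{O(L)}$.

The deterministic version computes the $m$ columns of $X_W$ one at a time, with one solve each. It accumulates $|Y|v$ up to an error of $\eta/4$ per entry, and adds $\frac34\eta\one$. This satisfies \eqref{eq:est}.

The randomized version uses Indyk's Cauchy sketch \cite{Indyk}. For an odd number $S'$, draw vectors $g^1,\dots,g^{S'}$ with independent standard Cauchy entries. Compute each $Y(vg^i)$ up to an error of $\eta/4$ per entry. Return twice the entrywise median of the absolute values, plus $\frac\eta2\one$.

To analyze it, note that $(Y(vg^i))_j$ is distributed as $(|Y|v)_j$ times a standard Cauchy variable $g$. Also,
\[
\Pr[|g|<\tfrac12]=\Pr[|g|>2]=\tfrac2\pi\arctan\tfrac12<0.3 .
\]
By Hoeffding's inequality, the exact median in entry $j$ lies between $\frac12(|Y|v)_j$ and $2(|Y|v)_j$, except with probability at most $2e^{-0.08S'}$. The computed median differs from it by at most $\eta/4$, which gives \eqref{eq:est}.

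\Rescale{} makes $2H$ calls, each with fresh samples. For a suitable $S'=O(\log(nL/\varphi))$, all medians are in range with probability at least $1-\varphi/2$. Since $\Pr[|g|>t]\le1/t$, all samples are at most $4HS'\bar n/\varphi=2^{O(L)}$ in absolute value with probability at least $1-\varphi/2$. In that case each product takes one solve.

\begin{proof}[Proof of Theorem~\ref{thm:rescale}]
The cost and the success probability were established above, so assume that \eqref{eq:est} holds in all calls. Note that $\omega\ge1$, as $N_W\ge I$ entrywise. Choose $p^\star\in[1,\Lambda]^m$ with $N_W^\top p^\star\le\omega p^\star$. By the upper bound in \eqref{eq:est},
\[
v^{t+1}\le\frac{N_Wv^t}{2\omega}+\frac\eta8|\bA|\one,\qquad p^{t+1}\le\frac{N_W^\top p^t}{2\omega}+\frac\eta8\one .
\]
The first inequality gives $\pr{p^\star}{v^{t+1}}\le\frac12\pr{p^\star}{v^t}+\frac18$. The second gives $p^t\le(2^{-t}+\eta/4)p^\star$ by induction. Therefore
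\begin{equation}\label{eq:decay}
\|v^t\|_\infty,\ \|p^t\|_\infty\le2^{-t}m\Lambda+\tfrac14 .
\end{equation}
In particular, the input to each call has norm at most $2^{O(L)}$ if the earlier calls succeeded. It also follows that $v,p\in[1,3m\Lambda]^m$, which gives the bounds on $R$.

By \eqref{eq:decay}, $v^H\le\one=v^0$ and $p^H\le\one=p^0$. Summing over $t<H$, and using the lower bound in \eqref{eq:est}, we get
\[
|\bA|d\le8\omega v,\qquad|\bA|^\top p=q,\qquad|X_W|v\le d,\qquad|X_W|^\top q\le8\omega p .
\]
We finish with Schur's test. For unit vectors $y\in\R^m$ and $z\in\R^{\bar n}$, the Cauchy--Schwarz inequality yields
\begin{align*}
(y^\top R\bA Cz)^2&\le\frac1{8\omega}\Big(\sum_{i,j}|\bA_{ij}|\frac{d_j}{v_i}y_i^2\Big)\Big(\sum_{i,j}|\bA_{ij}|\frac{p_i}{q_j}z_j^2\Big)\le1,\\
(z^\top C^{-1}X_WR^{-1}y)^2&\le8\omega\Big(\sum_{i,j}|(X_W)_{ji}|\frac{v_i}{d_j}z_j^2\Big)\Big(\sum_{i,j}|(X_W)_{ji}|\frac{q_j}{p_i}y_i^2\Big)\le(8\omega)^2 .\qedhere
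\end{align*}
\end{proof}

\section{Generalized flows: a separation from every fixed scaling}\label{sec:example}

In a generalized flow problem, each column of $A$ has at most two nonzero entries. The ratio of their absolute values is the \emph{gain} of the column. Gains that are powers of $1+\varepsilon$ arise, for instance, in gain-scaling algorithms \cite{TW}.

\begin{proposition}\label{prop:flow}
Let $0<\varepsilon\le1$. Suppose that each column of $A$ has at most two nonzero entries, and that all gains are integer powers of $1+\varepsilon$. Then $\beta_\kappa\le8m/\varepsilon$. Consequently, $\omega_\Lambda\le96m^2/\varepsilon$ for $\Lambda=12m^2\kappa$.
\end{proposition}
\begin{proof}
Fix a basis $B$. View the rows as nodes, and the columns of $\bA_B$ with two nonzero entries as edges. As $\bA_B$ is nonsingular, each connected component gives a square diagonal block. This block consists of a spanning tree and one more column. We scale each block separately.

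Choose row factors $p_i$, with minimum $1$, that equalize the absolute values of the two entries in every tree column. The tree path between nodes $i$ and $k$ forms a circuit together with the unit columns $n+i$ and $n+k$. Its elementary vector $g$ satisfies $p_i|g_{n+i}|=p_k|g_{n+k}|$. Hence all $p_i$ are at most $\kappa$. They are also powers of $1+\varepsilon$.

Now scale every column to have largest absolute entry $1$. After changing the signs of some rows, which does not affect norms, the tree columns form the incidence matrix of a directed tree. Up to sign, the determinant of the block is then the sum of the entries of the remaining column. This sum is $\pm1$ or $\pm1\pm(1+\varepsilon)^{-t}$ for an integer $t\ge0$. As it is nonzero, its absolute value is at least $\varepsilon/2$. All cofactors are at most $2$ in absolute value, since the tree matrix is totally unimodular.

So the scaled basis has $\ell_1$-norm at most $2$, and its inverse has $\ell_1$-norm at most $4m/\varepsilon$. Apply \eqref{eq:cond} and Theorem~\ref{thm:omega}(ii).
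\end{proof}

If the nonzero entries lie in $\{\pm1,\pm2\}$, then all subdeterminants are integers of absolute value at most $4^m$, so $\log\kappa=O(m)$. Theorem~\ref{thm:main} then gives a bound polynomial in $n$ and $\log(1+(\|u\|_1+\|b\|_1)/\delta)$. The next lemma shows that the scaling really has to vary with the basis.

\begin{lemma}
For $m\ge2$, let $A\in\R^{m\times2m}$ have the columns $e_j$ and $e_j-2e_{j+1}$, with indices modulo $m$. For all positive diagonal $R$ and $C$, the matrix $RAC$ has a nonsingular $m\times m$ submatrix with $\ell_1$-condition number at least $2^{m-1}$.
\end{lemma}
\begin{proof}
Write $R=\diag(p)$. Some index $i$ has $p_{i-1}\ge p_i$. Let $B$ consist of $e_{i-1}$ and the columns $e_j-2e_{j+1}$ with $j\ne i-1$. After reordering, $A_B$ is triangular with unit diagonal, and
\[
e_i=\sum_{t=0}^{m-2}2^t(e_{i+t}-2e_{i+t+1})+2^{m-1}e_{i-1}.
\]
Thus $(N_B)_{i-1,i}\ge2^{m-1}$, and the claim follows from \eqref{eq:cond}.
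\end{proof}

Let $A'$ be any scaling of this matrix. Lemma~\ref{lem:basic} gives $\tau(A')\ge2^{m-1}/m$. The entries of $A'$ are at most $\kappa(\cX_{A'})$ in absolute value, so $\kappa(\cX_{A'})\ge2^{(m-1)/2}/m$. Similarly, let $\theta$ be an $\ell_1$ Hoffman constant valid for all systems $A'x=b$, $0\le x\le u$. Setting $u_j=0$ outside $B$ shows that $\|A'\|_1\theta\ge2^{m-1}$. Thus \eqref{eq:CHTV}, and any other bound that grows polynomially with one of these quantities, is exponential in every fixed scaling. In contrast, Theorem~\ref{thm:main} applies with $\omega=96m^2$ and $\log\Lambda=O(m)$.

\end{document}
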